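\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\Kint}{K^{\mathrm{(int)}}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
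\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Sharp Generalization in Interpolation Space for Neural
Networks Trained with Preconditioned Gradient Descent and Early Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit nonparametric regression with a two-layer ReLU network trained by
early-stopped Preconditioned Gradient Descent (PGD). \citet{YL26a} proved that
this estimator has risk $O(n^{-p/(p+1)})$, with $p=2\alpha(s+2)$, when the
eigenvalues of the Neural Tangent Kernel (NTK) decay as $j^{-2\alpha}$ and the
target lies in the interpolation space $[\cH_K]^{s+2}$, $s\ge1$. We give a short,
self-contained proof of their whole theorem, including the estimate of the
data-dependent stopping time and the probability guarantee. Factoring the
preconditioner through $\ell^2$ turns PGD into linear least-squares gradient
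descent with a small error in the gradient. A second-moment computation bounds
this error, and one induction bounds both the weights and the risk. Neither
uniform convergence of kernels nor Rademacher complexity is used. The proof also
lowers the sufficient width from more than $n^9$ to less than $n^3$.
\end{abstract}

\noindent\textbf{Keywords:} Nonparametric Regression, Neural Tangent Kernel,
Preconditioning, Early Stopping, Effective Dimension

\section{Introduction}

A wide neural network trained by gradient descent (GD) behaves like a kernel
method, the kernel being its Neural Tangent Kernel (NTK) \citep{JGH18,DZPS19}.
Early-stopped kernel GD is well understood statistically \citep{YRC07,RWY14}, and
several works transfer its guarantees to networks of finite width.
\citet{KS22} do so for shallow ReLU networks, \citet{NM23} for shallow networks
with smooth activation, and \citet{ZWLYZ26} for deep ReLU networks.

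Preconditioning changes the spectrum of the kernel that governs training
\citep{GBBG23}. \citet{YL26a} designed a Preconditioned Gradient Descent (PGD)
that raises the NTK eigenvalues to the power $s+2$. Their main theorem says that,
with early stopping, it attains the minimax rate over a ball of the interpolation
space $[\cH_K]^{s+2}$, with no logarithmic loss. The proof is long. It tracks the
training residuals, splits every iterate into a function in a reproducing kernel
Hilbert space (RKHS) and a uniformly small remainder, and then applies local
Rademacher complexity \citep{BBM05}. It also imports from \citet{YL24} the uniform
convergence of the finite-width NTK and a comparison of empirical and population
critical radii. We know of no other proof of the theorem. The later analysis of a
network with channel attention \citep{YL26b} needs a smaller width, and again
proceeds by a uniform decomposition and local Rademacher complexity.

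In this work, we prove the theorem by changing coordinates. The preconditioner
equals $BB^*$ for an explicit map $B$ from $\ell^2$ to the weight space, so PGD is
ordinary GD on a coefficient sequence $\bu\in\ell^2$. The gradient of the network
with respect to $\bu$ is close to a \emph{deterministic} feature map, and the
target is exactly linear in that feature map. The network and the target can
therefore be compared directly through their coefficients.

Section~\ref{sec:setup} describes the model and Section~\ref{sec:summary}
summarizes the results. Section~\ref{sec:training} defines PGD and
Section~\ref{sec:main} states the theorems. Section~\ref{sec:roadmap} derives them
from two lemmas, which are proved in Appendix~\ref{app:proofs}.

\medskip\noindent\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean, $\ell^2$ and operator norms,
$\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and $\|\cdot\|_{L^2}$ for the norm
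of $L^2(P)$. The operator $\bu\otimes\bu$ maps $\bv$ to $\ip{\bu}{\bv}\bu$. We write
$A\preceq A'$ if $A'-A$ is positive semidefinite, and abbreviate $A+\rho I$ to
$A+\rho$. The symbols $\lesssim$, $\asymp$ and $\Theta$ hide positive constants
independent of $n,m,N,t,\delta$.

\section{Problem Setup}\label{sec:setup}

The model, the algorithm and the stopping rule are those of \citet{YL26a}.

\subsection{Two-Layer Neural Network}

Let $P$ be a distribution with full support on the unit sphere
$\cX\subset\RR^d$, $d\ge2$. We observe $y_i=f^*(\bx_i)+w_i$ for $1\le i\le n$. The
$\bx_i$ are i.i.d.\ from $P$. The $w_i$ are i.i.d., centered, and satisfy
$\E e^{\lambda w_i}\le e^{\lambda^2\sigma_0^2/2}$ for all $\lambda\in\RR$, where
$\sigma_0>0$. The network has even width $m$ and weights
$\bt=(\bt_1,\dots,\bt_m)\in\RR^{md}$:
\[
f(\bt,\bx)=\frac1{\sqrt m}\sum_{r=1}^m a_r(\bt_r^\top\bx)_+ .
\]
Neurons are initialized in independent pairs. For $1\le r\le m/2$ we draw
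$\bt_{2r-1}(0)=\bt_{2r}(0)\sim\mathcal N(0,\kappa^2I_d)$, where $\kappa\in(0,1)$ is
a constant, and an independent uniform sign $a_{2r}=-a_{2r-1}$. Hence
$f(\bt(0),\cdot)=0$. The signs are not trained.

\subsection{Kernel and Target Function}

The NTK of this network is
\begin{equation}\label{eq:ntk}
K(\bx,\bq)=\bx^\top\bq\,\Pr\bigl[\bt_1(0)^\top\bx\ge0,\ \bt_1(0)^\top\bq\ge0\bigr]
=\bx^\top\bq\,\frac{\pi-\arccos(\bx^\top\bq)}{2\pi}.
\end{equation}
By Mercer's theorem, $K(\bx,\bq)=\sum_j\lambda_je_j(\bx)e_j(\bq)$ everywhere. Here
$\lambda_1\ge\lambda_2\ge\dots>0$ are the positive eigenvalues of the integral
operator of $K$ on $L^2(P)$, and the $e_j$ are continuous orthonormal
eigenfunctions. Since $K(\bx,\bx)=1/2$, we have $\sum_j\lambda_j=1/2$. For $a\ge1$,
it follows that the feature map
\[
\phi_a(\bx)=\bigl(\lambda_j^{a/2}e_j(\bx)\bigr)_{j\ge1}\in\ell^2
\qquad\text{satisfies}\qquad
\|\phi_a(\bx)\|^2\le\lambda_1^{a-1}K(\bx,\bx)\le2^{-a}.
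\]
Fix $s\ge1$. Put $K^{(s)}(\bq,\bq')=\ip{\phi_s(\bq)}{\phi_s(\bq')}$ and
$\phi=\phi_{s+2}$. The eigenvalue equation, applied in each coordinate, gives
\begin{equation}\label{eq:smooth}
\int K(\bx,\bq)\phi_s(\bq)\,dP(\bq)=\phi(\bx).
\end{equation}
Thus $\phi$ is a feature map for the \emph{integral kernel} of Yang and Li:
\[
\Kint(\bx,\bx')=\iint K(\bx,\bq)K^{(s)}(\bq,\bq')K(\bq',\bx')\,dP(\bq)\,dP(\bq')
=\ip{\phi(\bx)}{\phi(\bx')}.
\]
Throughout, the target lies in the ball $[\cH_K]^{s+2}(\mu_0)$ of the
interpolation space. By definition, this means that
\[
f^*=\ip{\bu^*}{\phi(\cdot)}\quad\text{for some }\bu^*\in\ell^2
\text{ with }\|\bu^*\|\le\mu_0 .
\]

\section{Summary of Main Results}\label{sec:summary}

Theorem~\ref{thm:YL} is the main theorem of \citet{YL26a}. We deduce it from
Theorem~\ref{thm:general}, which assumes nothing about eigenvalue decay and
bounds the risk by $C/(\eta t)$ at every step $t$ up to the stopping time, where
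$\eta$ is the learning rate. The width $m$ and the number $N$ of auxiliary points
in the preconditioner enter only through the failure probability.
Table~\ref{tab:comparison} compares the two analyses.

\begin{table}[ht]
\centering
\caption{Two analyses of the same algorithm. Here $\rho\asymp n^{-p/(p+1)}$ is
the risk rate and $p>3$. In both columns, the sizes suffice for the probability
stated in Theorem~\ref{thm:YL}. Constants are omitted.}
\label{tab:comparison}
\smallskip\small
\begin{tabular}{lll}
\toprule
 & \citet{YL26a} & This paper\\
\midrule
Width $m$ & $d^{5/2}\rho^{-25/2}$ & $n\rho^{-2}$\\
Auxiliary sample size $N$ & $\rho^{-4}\log(4n/\delta)$ & $n\rho^{-2}$\\
Movement of a neuron & $\rho^{-1}m^{-1/2}$ & $m^{-1/2}$\\
\midrule
Errors from finite $m,N$ & uniform convergence on $\cX$ & second moment at one point\\
Population risk & local Rademacher complexity & one covariance estimate\\
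Stopping time & comparison of critical radii & the same covariance estimate\\
\bottomrule
\end{tabular}
\end{table}

\section{Training by Preconditioned Gradient Descent}\label{sec:training}

Let $\bq_1,\dots,\bq_N$ be i.i.d.\ from $P$. This auxiliary sample, the
covariates, the noise and the initialization are mutually independent. Let
$\bz(\bt,\bx)\in\RR^{md}$ be the vector whose $r$-th block is
$m^{-1/2}a_r\ind{\bt_r^\top\bx\ge0}\,\bx$. It is the gradient of $f(\cdot,\bx)$
away from the kinks of the ReLU. The preconditioner is
\[
M=\frac1{N^2}\sum_{k,l=1}^N K^{(s)}(\bq_k,\bq_l)\,
\bz(\bt(0),\bq_k)\,\bz(\bt(0),\bq_l)^\top .
\]
With $f_t=f(\bt(t),\cdot)$, PGD is the iteration
\begin{equation}\label{eq:pgd}
\bt(t+1)=\bt(t)-\frac\eta nM\sum_{i=1}^n\bigl(f_t(\bx_i)-y_i\bigr)\bz(\bt(t),\bx_i).
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Kernel Complexity}

Let $\widehat\lambda_1,\dots,\widehat\lambda_n$ be the eigenvalues of the matrix
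$(\Kint(\bx_i,\bx_j)/n)_{i,j}$. The stopping rule, which goes back to
\citet{RWY14}, halts just before the empirical kernel complexity
$(n^{-1}\sum_i\min\{\widehat\lambda_i,1/(\eta t)\})^{1/2}$ first exceeds
$1/(\sigma_0\eta t)$. After squaring, it reads
\begin{equation}\label{eq:stop}
\hT=\min\{t\ge1:\Psi(\eta t)>1\}-1,\qquad
\Psi(\tau)=\frac{\sigma_0^2\tau}{n}\sum_{i=1}^n\min\{\tau\widehat\lambda_i,1\}.
\end{equation}
On the population side we use the effective dimension \citep{CD07}. Define
$\rho>0$ and $D$ by
\begin{equation}\label{eq:rho}
D=\sum_j\frac{\lambda_j^{s+2}}{\lambda_j^{s+2}+\rho}=n\rho .
\end{equation}
The sum is positive, continuous and decreasing in $\rho$, so there is exactly one
solution. The sum is also at most $1/\rho$, so $\rho\le1$. Finally, set
\[
L=\max\{1,3/\sigma_0^2\},\qquad L'=\min\{1,1/(6\sigma_0^2)\}.
\]

\subsection{Nonparametric Regression by Early-Stopped PGD}

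\begin{theorem}[{\citealp[Theorem 5.1]{YL26a}}]\label{thm:YL}
Assume $\lambda_j\asymp j^{-2\alpha}$ with $2\alpha=d/(d-1)$, and put
$p=2\alpha(s+2)$. Let $\eta=\Theta(1)$ lie in $(0,8)$, let $\delta\in(0,1)$, and
fix $c_1,c_2\in(0,1]$. Let $c_1\hT\le T\le\hT$ and
\begin{equation}\label{eq:sizes}
m\gtrsim n^{\frac{25p}{2(p+1)}}d^{5/2},\qquad
N\gtrsim n^{\frac{4p}{p+1}}\log(4n/\delta).
\end{equation}
With probability at least
$1-e^{-\Theta(n)}-\delta-7\exp(-\Theta(n^{1/(p+1)}))-2/n$, we have
$\hT\asymp n^{p/(p+1)}$ and
\[
\|f_t-f^*\|_{L^2}^2\lesssim n^{-\frac p{p+1}}
\qquad\text{for all integers }t\in[c_2T,T].
\]
\end{theorem}

We prove the following stronger statement.

\begin{theorem}\label{thm:general}
There is a constant $C$, depending only on $\mu_0,\sigma_0,\kappa$, such that for
all $n,N\ge1$, all even $m\ge2$ and all $\eta\in(0,8]$, the following holds with
probability at least
\[
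1-3e^{-D/2}-\frac C{\rho^2}\Bigl(\frac1m+\frac1N\Bigr).
\]
The stopping time satisfies
\begin{equation}\label{eq:T}
\frac{L'}{\eta\rho}-1\le\hT\le\frac L{\eta\rho},
\end{equation}
and $\|f_t-f^*\|_{L^2}^2\le C/(\eta t)$ for all $1\le t\le\hT$.
\end{theorem}

\subsection{Significance of Theorem~\ref{thm:general}}

The last term of the failure probability is at most $2/n$ once
$\min\{m,N\}\ge Cn\rho^{-2}$. Consequently, Theorem~\ref{thm:YL} remains true when
\eqref{eq:sizes} is replaced by $\min\{m,N\}\ge C'n^{1+2p/(p+1)}$, for a large
enough constant $C'$. This exponent is less than $3$. Since $p>3$, the two
exponents in \eqref{eq:sizes} exceed $9$ and $3$, respectively. We do not claim
that our sizes are necessary.

\section{Roadmap of Proofs}\label{sec:roadmap}

\subsection{Basic Definitions}

Define $B\colon\ell^2\to\RR^{md}$ by
\[
B\bu=\frac1N\sum_{k=1}^N\ip{\bu}{\phi_s(\bq_k)}\,\bz(\bt(0),\bq_k).
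\]
Then $M=BB^*$. In the coordinates $\bu$, the network and its gradient are
\[
F(\bu,\bx)=f(\bt(0)+B\bu,\bx),\qquad G(\bu,\bx)=B^*\bz(\bt(0)+B\bu,\bx).
\]
Let $\bu_0=0$ and
\begin{equation}\label{eq:gd}
\bu_{t+1}=\bu_t-\frac\eta n\sum_{i=1}^n\bigl(F(\bu_t,\bx_i)-y_i\bigr)G(\bu_t,\bx_i).
\end{equation}
Applying $B$ to \eqref{eq:gd} gives \eqref{eq:pgd}. Hence $\bt(t)=\bt(0)+B\bu_t$ and
$f_t=F(\bu_t,\cdot)$ for all $t$.

We compare $F$ with the linear model $\ip{\bu}{\phi(\cdot)}$. Its population
covariance, empirical covariance and noise vector are
\[
\Sigma=\E\,\phi(\bx_1)\otimes\phi(\bx_1)=\diag(\lambda_j^{s+2}),\quad
H=\frac1n\sum_{i=1}^n\phi(\bx_i)\otimes\phi(\bx_i),\quad
\zeta=\frac1n\sum_{i=1}^nw_i\phi(\bx_i).
\]
We have $0\preceq H\preceq I/8$, and the nonzero eigenvalues of $H$ are the nonzero
$\widehat\lambda_i$. The loss gradients of the two models differ by
\[
\xi(\bu)=\frac1n\sum_{i=1}^n\Bigl[\bigl(F(\bu,\bx_i)-y_i\bigr)G(\bu,\bx_i)
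-\bigl(\ip{\bu}{\phi(\bx_i)}-y_i\bigr)\phi(\bx_i)\Bigr].
\]
In terms of $\bv_t=\bu_t-\bu^*$, the iteration \eqref{eq:gd} is exactly
\begin{equation}\label{eq:rec}
\bv_{t+1}=(I-\eta H)\bv_t+\eta\zeta-\eta\,\xi(\bu_t).
\end{equation}

\subsection{Detailed Roadmap and Key Technical Results}

We need two lemmas, neither of which involves the training trajectory. The first
says that the network is nearly linear on a fixed ball of $\ell^2$.

\begin{lemma}\label{lem:network}
For each $R>0$ there is $C_R$, depending only on $R,\mu_0,\sigma_0,\kappa$, such
that with probability at least $1-C_R\rho^{-2}(1/m+1/N)$,
\[
\|\xi(\bu)\|\le\rho\quad\text{and}\quad
\|F(\bu,\cdot)-\ip{\bu}{\phi(\cdot)}\|_{L^2}\le\rho
\qquad\text{for all }\|\bu\|\le R .
\]
\end{lemma}

The second concerns only the training data.

\begin{lemma}\label{lem:sample}
With probability at least $1-3e^{-D/2}$, the bounds \eqref{eq:T} hold and
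\[
\Sigma\preceq2(H+\rho),\qquad \|(H+\rho)^{-1/2}\zeta\|^2\le10\sigma_0^2\rho .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $R_0=\mu_0+(7\sigma_0+4)L$ and $R=R_0+\mu_0$, and work on the events of the two
lemmas. We show by induction that
\begin{equation}\label{eq:claim}
\|(I+\eta tH)^{1/2}\bv_t\|\le R_0\qquad(0\le t\le\hT).
\end{equation}
This holds at $t=0$, because $\bv_0=-\bu^*$. Let $1\le t\le\hT$, so that
$\eta t\rho\le L$, and assume \eqref{eq:claim} at all times $k<t$. For those times,
$\|\bu_k\|\le\|\bv_k\|+\mu_0\le R$, and so $\|\xi(\bu_k)\|\le\rho$. Unrolling
\eqref{eq:rec} gives
\[
\bv_t=-(I-\eta H)^t\bu^*
-\eta\sum_{k=0}^{t-1}(I-\eta H)^k\xi(\bu_{t-1-k})
+\eta\sum_{k=0}^{t-1}(I-\eta H)^k\zeta .
\]
We apply $(I+\eta tH)^{1/2}$ and bound the three terms. Let $h\in[0,1]$ denote an
eigenvalue of $\eta H$. For $1\le k\le t$,
\[
(1+th)(1-h)^{2k}\le\frac tk(1+kh)(1-h)^k\le\frac tk(1-h^2)^k\le\frac tk .
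\]
Taking $k=t$ shows that the first term contributes at most $\mu_0$. The second
contributes at most
\[
\eta\rho\Bigl(\sqrt{1+t}+\sum_{k=1}^{t-1}\sqrt{t/k}\Bigr)\le4\eta t\rho\le4L .
\]
For the third, $S=\sum_{k=0}^{t-1}(1-h)^k$ satisfies $S\le t$ and $hS\le1$.
Therefore
\[
(1+th)\,\eta^2S^2\,(h/\eta+\rho)
=\eta\cdot(1+th)S\cdot(h+\eta\rho)S\le\eta\cdot2t\cdot(1+L)\le4L^2/\rho .
\]
So the third term contributes at most
$2L\rho^{-1/2}\|(H+\rho)^{-1/2}\zeta\|\le7\sigma_0L$. The three bounds add up to
$R_0$, which proves \eqref{eq:claim}.

For $1\le t\le\hT$ we have $\Sigma\preceq2(H+\rho)\preceq\frac{2L}{\eta t}(I+\eta tH)$
and $\rho^2\le\rho\le L/(\eta t)$. Moreover,
$\|\ip{\bu_t}{\phi(\cdot)}-f^*\|_{L^2}^2=\ip{\bv_t}{\Sigma\bv_t}$. Since
$\|\bu_t\|\le R$, Lemma~\ref{lem:network} and \eqref{eq:claim} give
\[
\|f_t-f^*\|_{L^2}^2\le2\rho^2+2\ip{\bv_t}{\Sigma\bv_t}
\le\frac{(2+4R_0^2)L}{\eta t}.\qedhere
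\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:YL}]
Since $\lambda_j^{s+2}\asymp j^{-p}$ with $p>3$, and $\rho\le1$, equation
\eqref{eq:rho} gives $n\rho\asymp\sum_j\min\{1,j^{-p}/\rho\}\asymp\rho^{-1/p}$. Hence
\[
\rho\asymp n^{-p/(p+1)},\qquad D\asymp n^{1/(p+1)}.
\]
By \eqref{eq:sizes}, $\min\{m,N\}\gtrsim\rho^{-4}$, so
$\rho^{-2}(1/m+1/N)\lesssim\rho^2\lesssim n^{-3/2}$. Thus there are constants
$c>0$ and $n_0$ such that, for $n\ge n_0$, the event of
Theorem~\ref{thm:general} fails with probability at most
$3\exp(-cn^{1/(p+1)})+2/n$, and \eqref{eq:T} implies $\hT\asymp1/\rho$. On this
event, every $t\in[c_2T,T]$ satisfies $c_1c_2\hT\le t\le\hT$, so its risk is at
most $C/(\eta t)\lesssim\rho$. Decreasing $c$ makes the probability bound vacuous
for $n<n_0$.
\end{proof}

\subsection{Difference from Existing Proofs}

Several ingredients are standard. A fixed preconditioner always amounts to a
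linear change of variables \citep[Section 9.4.1]{BV04}. Counting the neurons near
their kink follows \citet{DZPS19}. The scalar estimates in the induction are those
of spectral regularization \citep{YRC07}. The boundedness of kernel iterates up to
the stopping time is used by \citet{RWY14} and \citet{YL26a}. The closest
precedent for our induction is the work of \citet{NM23} on vanilla GD with smooth
activations. They treat the nonlinearity as a perturbation of a linear recursion
and keep the weights in a ball of radius $O(\log T)$. Spectral filtering of
accumulated errors, and a bound for general covariate laws, also appear in
\citet{YL26b}. In Lemma~\ref{lem:sample}, the use of a bounded lower power of the
kernel is a form of the embedding condition of \citet{FS20}. For earlier
comparisons of empirical and population effective dimensions, see \citet{M18}.

The proof is short because of three choices. First, we factor $M$ through
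$\phi_s$. This puts the iterates and the target in one fixed space, and merges the
errors from finite $m$ and finite $N$ into one double average. Second, we bound
the linearization error by a random function that does not depend on the
training data. Only averages of this function are needed, so no supremum over
$\cX$ arises. Third, \eqref{eq:claim} controls $\bv_t$ in a norm that dominates
both its $\ell^2$ norm and, after scaling, the population risk of the linear
model. No separate optimization and generalization arguments are required.

\section{Conclusion}

In suitable coordinates, the PGD of Yang and Li is linear least-squares GD with a
gradient error of size at most $\rho$, run for about $1/\rho$ steps. This
observation proves their theorem from Mercer's theorem, Hoeffding's inequality in
Hilbert space and elementary estimates. It also gives smaller sufficient values
of the width and the auxiliary sample size.

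\appendix

\section{Mathematical Tools}

The only concentration result that we quote is Hoeffding's inequality in Hilbert
space.

\begin{theorem}[{\citealp[Theorem 3.5]{P94}}]\label{thm:hoeffding}
Let $X_1,\dots,X_n$ be independent centered random elements of a separable
Hilbert space, with $\|X_i\|\le1$. For every $r>0$,
$\Pr[\|n^{-1}\sum_iX_i\|\ge r]\le2e^{-nr^2/2}$.
\end{theorem}

The next lemma is a weak form of the inequality of \citet{HKZ12}. We include
their Gaussian linearization argument.

\begin{lemma}\label{lem:quad}
Let $V$ be a fixed symmetric $n\times n$ matrix with $0\preceq V\preceq I$, and let
$\bw=(w_1,\dots,w_n)$. For every $r>0$,
$\Pr[\bw^\top V\bw>\sigma_0^2(2\tr V+4r)]\le e^{-r}$.
\end{lemma}

\begin{proof}
Let $\bg\sim\mathcal N(0,I_n)$ be independent of $\bw$. Then
\[
\E\exp\frac{\bw^\top V\bw}{4\sigma_0^2}
=\E\exp\frac{\bg^\top V^{1/2}\bw}{\sqrt2\,\sigma_0}
\le\E\exp\frac{\bg^\top V\bg}4=\det(I-V/2)^{-1/2}\le e^{(\tr V)/2},
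\]
because $-\log(1-v/2)\le v$ on $[0,1]$. Apply Markov's inequality.
\end{proof}

\section{Detailed Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:network}]
Each block of $\bz$ has norm at most $m^{-1/2}$, and $\|\phi_s\|\le1$. Hence each
block of $B\bu$ satisfies $\|(B\bu)_r\|\le\|\bu\|/\sqrt m$. Since $a_r^2=1$,
\begin{equation}\label{eq:G}
G(\bu,\bx)=\frac1{mN}\sum_{r=1}^m\sum_{k=1}^N
\ind{(\bt_r(0)+(B\bu)_r)^\top\bx\ge0}\,\ind{\bt_r(0)^\top\bq_k\ge0}\,
(\bx^\top\bq_k)\,\phi_s(\bq_k).
\end{equation}
This is an average of vectors of norm at most $1$. Let $\|\bu\|\le R$. The first
indicator can differ from its value at $\bu=0$ only if
$|\bt_r(0)^\top\bx|\le R/\sqrt m$. Therefore
\begin{equation}\label{eq:eps}
\|G(\bu,\bx)-\phi(\bx)\|\le\eps(\bx):=\|G(0,\bx)-\phi(\bx)\|
+\frac1m\sum_{r=1}^m\ind{|\bt_r(0)^\top\bx|\le R/\sqrt m}.
\end{equation}
The identity $(a+b)_+-a_+=\int_0^1b\,\ind{a+\tau b\ge0}\,d\tau$ and $F(0,\cdot)=0$
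give $F(\bu,\bx)=\int_0^1\ip{\bu}{G(\tau\bu,\bx)}\,d\tau$. It follows that
\begin{equation}\label{eq:F}
|F(\bu,\bx)|\le R,\qquad|F(\bu,\bx)-\ip{\bu}{\phi(\bx)}|\le R\,\eps(\bx).
\end{equation}
The $i$-th summand of $\xi(\bu)$ is $(F-y_i)(G-\phi)+(F-\ip{\bu}{\phi})\phi$,
evaluated at $\bx_i$. So \eqref{eq:eps} and \eqref{eq:F} yield
\begin{equation}\label{eq:xi}
\|\xi(\bu)\|\le\Xi:=\frac1n\sum_{i=1}^n(2R+|y_i|)\,\eps(\bx_i).
\end{equation}

We now bound $\E\,\eps(\bx)^2$ for a fixed $\bx$. At $\bu=0$, every term of
\eqref{eq:G} has mean $\phi(\bx)$, by \eqref{eq:ntk} and \eqref{eq:smooth}, and
variance at most $1$. Two terms are independent unless they share the index $k$
or their neurons lie in the same initial pair. At most a fraction $1/N+2/m$ of all
ordered pairs of terms do so. Hence $\E\|G(0,\bx)-\phi(\bx)\|^2\le1/N+2/m$.

The last term of \eqref{eq:eps} is an average of $m/2$ independent Bernoulli
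variables. Their mean is at most $R/(\kappa\sqrt m)$, because
$\bt_r(0)^\top\bx\sim\mathcal N(0,\kappa^2)$. The second moment of this average is
thus at most $R^2/(\kappa^2m)+1/(2m)$. Altogether,
\[
\E\,\eps(\bx)^2\le(5+2R^2/\kappa^2)(1/m+1/N)\qquad\text{for every }\bx\in\cX .
\]
The function $\eps$ is independent of the training data, and
$\E y_i^2\le\mu_0^2+\sigma_0^2$. By Jensen's inequality and Fubini's theorem,
\[
\E\bigl[\Xi^2+R^2\|\eps\|_{L^2}^2\bigr]
\le\bigl(\E(2R+|y_1|)^2+R^2\bigr)\sup_{\bx\in\cX}\E\,\eps(\bx)^2
\le C_R(1/m+1/N).
\]
By Markov's inequality, $\Xi^2+R^2\|\eps\|_{L^2}^2\le\rho^2$ with the stated
probability. The lemma now follows from \eqref{eq:F} and \eqref{eq:xi}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
We may assume $D\ge1$, since otherwise $3e^{-D/2}>1$.

\smallskip\noindent\emph{Covariance.}
The operators $X_i=\phi_1(\bx_i)\otimes\phi_1(\bx_i)-\diag(\lambda_j)$ are
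independent and centered, with $\|X_i\|_{\HS}\le1$. By
Theorem~\ref{thm:hoeffding}, their average $\bar X$ satisfies
$\|\bar X\|_{\HS}\le\sqrt\rho$ with probability at least $1-2e^{-D/2}$. Assume this
event, and put $A=\Sigma+\rho$. Since $\phi=\diag(\lambda_j^{(s+1)/2})\phi_1$,
\[
\Delta:=A^{-1/2}(H-\Sigma)A^{-1/2}=\Gamma^{1/2}\bar X\,\Gamma^{1/2},\qquad
\Gamma=\diag\Bigl(\frac{\lambda_j^{s+1}}{\lambda_j^{s+2}+\rho}\Bigr).
\]
From $(\lambda_j^{s+2}+\rho)^2\ge4\lambda_j^{s+2}\rho$ and $s\ge1$, we get
$\|\Gamma\|_{\HS}^2\le\sum_j\lambda_j^s/(4\rho)\le1/(4\rho)$. Both $\|\Delta\|$ and
$|\tr\Delta|=|\tr(\Gamma\bar X)|$ are therefore at most
$\|\Gamma\|_{\HS}\|\bar X\|_{\HS}\le1/2$. These two bounds give
\[
\tfrac12A\preceq H+\rho\preceq\tfrac32A,\qquad
\tr(A^{-1}H)=D+\tr\Delta\in[D/2,\,3D/2].
\]
In particular, $\Sigma\preceq2(H+\rho)$. Inversion reverses the operator order, so
$\frac23A^{-1}\preceq(H+\rho)^{-1}\preceq2A^{-1}$, and
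\[
\hD:=\tr\bigl((H+\rho)^{-1}H\bigr)
=\sum_{i=1}^n\frac{\widehat\lambda_i}{\widehat\lambda_i+\rho}\in[D/3,\,3D].
\]

\smallskip\noindent\emph{Stopping time.}
The sum $\sum_i\min\{\tau\widehat\lambda_i,1\}$ is nondecreasing in $\tau$. At
$\tau=1/\rho$ it lies in $[\hD,2\hD]\subseteq[n\rho/3,\,6n\rho]$. Hence
\[
\Psi(\tau)\ge\sigma_0^2\tau\rho/3\quad\text{if }\tau\rho\ge1,\qquad
\Psi(\tau)\le6\sigma_0^2\tau\rho\quad\text{if }\tau\rho\le1 .
\]
By \eqref{eq:stop}, $\Psi(\eta\hT)\le1<\Psi(\eta(\hT+1))$. This forces
$\eta\hT\rho\le L$ and $\eta(\hT+1)\rho\ge L'$, which is \eqref{eq:T}.

\smallskip\noindent\emph{Noise.}
Let $V_{ij}=n^{-1}\ip{\phi(\bx_i)}{(H+\rho)^{-1}\phi(\bx_j)}$. The Gram matrix $V$
has the same nonzero eigenvalues as $(H+\rho)^{-1}H$, so $0\preceq V\preceq I$ and
$\tr V=\hD\le3D$. Apply Lemma~\ref{lem:quad} with $r=D$, conditionally on the
covariates. Outside a further event of probability at most $e^{-D}$,
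\[
\|(H+\rho)^{-1/2}\zeta\|^2=\frac{\bw^\top V\bw}n
\le\frac{10\sigma_0^2D}n=10\sigma_0^2\rho .
\]
The total failure probability is at most $2e^{-D/2}+e^{-D}\le3e^{-D/2}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2005)]{BBM05}
P.~L. Bartlett, O.~Bousquet, and S.~Mendelson.
Local Rademacher complexities.
\emph{Annals of Statistics}, 33(4):1497--1537, 2005.

\bibitem[Boyd and Vandenberghe(2004)]{BV04}
S.~Boyd and L.~Vandenberghe.
\emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem[Caponnetto and De~Vito(2007)]{CD07}
A.~Caponnetto and E.~De~Vito.
Optimal rates for the regularized least-squares algorithm.
\emph{Foundations of Computational Mathematics}, 7(3):331--368, 2007.

\bibitem[Du et~al.(2019)]{DZPS19}
S.~S. Du, X.~Zhai, B.~P\'oczos, and A.~Singh.
Gradient descent provably optimizes over-parameterized neural networks.
In \emph{ICLR}, 2019.

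\bibitem[Fischer and Steinwart(2020)]{FS20}
S.~Fischer and I.~Steinwart.
Sobolev norm learning rates for regularized least-squares algorithms.
\emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Geifman et~al.(2023)]{GBBG23}
A.~Geifman, D.~Barzilai, R.~Basri, and M.~Galun.
Controlling the inductive bias of wide neural networks by modifying the kernel's
spectrum. arXiv:2307.14531, 2023.

\bibitem[Hsu et~al.(2012)]{HKZ12}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
A tail inequality for quadratic forms of subgaussian random vectors.
\emph{Electronic Communications in Probability}, 17(52):1--6, 2012.

\bibitem[Jacot et~al.(2018)]{JGH18}
A.~Jacot, F.~Gabriel, and C.~Hongler.
Neural tangent kernel: Convergence and generalization in neural networks.
In \emph{NeurIPS}, 2018.

\bibitem[Kuzborskij and Szepesv\'ari(2022)]{KS22}
I.~Kuzborskij and C.~Szepesv\'ari.
Learning Lipschitz functions by GD-trained shallow overparameterized ReLU neural
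networks. arXiv:2212.13848, 2022.

\bibitem[M\"ucke(2018)]{M18}
N.~M\"ucke.
Adaptivity for regularized kernel methods by Lepskii's principle.
arXiv:1804.05433, 2018.

\bibitem[Nguyen and M\"ucke(2023)]{NM23}
M.~Nguyen and N.~M\"ucke.
How many neurons do we need? A refined analysis for shallow networks trained with
gradient descent. arXiv:2309.08044, 2023.

\bibitem[Pinelis(1994)]{P94}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Annals of Probability}, 22(4):1679--1706, 1994.

\bibitem[Raskutti et~al.(2014)]{RWY14}
G.~Raskutti, M.~J. Wainwright, and B.~Yu.
Early stopping and non-parametric regression: An optimal data-dependent stopping
rule. \emph{Journal of Machine Learning Research}, 15:335--366, 2014.

\bibitem[Yang and Li(2024)]{YL24}
Y.~Yang and P.~Li.
Gradient descent finds over-parameterized neural networks with sharp
generalization for nonparametric regression. arXiv:2411.02904, 2024.

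\bibitem[Yang and Li(2026a)]{YL26a}
Y.~Yang and P.~Li.
Sharp generalization for nonparametric regression in interpolation space by
over-parameterized neural networks trained with preconditioned gradient descent
and early stopping. \emph{Journal of Machine Learning Research}, 27, 2026.
arXiv:2407.11353.

\bibitem[Yang and Li(2026b)]{YL26b}
Y.~Yang and P.~Li.
Sharp generalization for nonparametric regression in interpolation space by
shallow over-parameterized neural networks with channel attention.
arXiv:2611.01642, 2026.

\bibitem[Yao et~al.(2007)]{YRC07}
Y.~Yao, L.~Rosasco, and A.~Caponnetto.
On early stopping in gradient descent learning.
\emph{Constructive Approximation}, 26(2):289--315, 2007.

\bibitem[Zhou et~al.(2026)]{ZWLYZ26}
J.~Zhou, P.~Wang, Y.~Lei, Y.~Ying, and D.-X. Zhou.
Optimal rates for generalization of gradient descent methods with deep neural
networks. arXiv:2606.06764, 2026.

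\end{thebibliography}

\end{document}
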